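\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newtheorem{rmk}{Remark}

\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathfrak X}
\newcommand{\F}{\mathcal F}
\newcommand{\Ls}{\mathcal L}
\newcommand{\Os}{\mathcal O}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}

\title{Complete Identification In Context Specific\\ Counterfactual Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shpitser, Richardson and Robins gave a complete identification algorithm for single world counterfactual distributions in hidden variable graphs. We extend their theorem to graphs whose edges vanish in specified contexts. The contexts may involve treatments, mediators and confounded variables, whereas the earlier completeness result for such graphs allowed only variables with no parents. Under one structural condition, we decide identification of marginal and conditional counterfactual probabilities in time polynomial in the size of the observed probability table. Under a stronger condition the test becomes a graphical criterion. Without the condition, identification is $\forall\R$-hard on a fixed graph with six observed variables.
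\end{abstract}

\section{Introduction}

A causal diagram turns the question of whether an effect can be learned from observational data into a question about a graph. \citet{pearl95} proposed the {\it do}-calculus for answering it, and \citet{tian02} supplied the operations behind the ID algorithm. \citet{shpitser06} and \citet{huang06} showed that this algorithm is complete: when it fails, the effect is not identified. \citet{correa21} treat nested counterfactuals and experimental inputs.

\citet{srr20} recast identification in terms of the counterfactual model of \citet{robins86} and the Single World Intervention Graphs (SWIGs) of \citet{richardson13}. Their main result is the completeness of an extended ID algorithm for $p(Y(a))$ and $p(Y(a)\mid Z(a))$, where $Y$ and $Z$ may include the natural values of treatments. They then give an example that lies outside this result. A hidden variable affects the mediator in one treatment arm and the outcome in the other. The effect is identified, but the algorithm cannot see this, since it uses the same edges for every treatment assignment.

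Restrictions that hold only at certain values of other variables are known as context specific independences \citep{boutilier96}. They can be recorded by labelling the edges of a graph \citep{pensar15}. \citet{tikka19} gave a sound calculus for causal effects in labelled graphs and showed that deciding non-identifiability is NP-hard. \citet{chen25} give a sound procedure for effects at particular values. To our knowledge, the strongest completeness result is that of \citet{mokhtarian22}, in which contexts may involve only observed variables with no parents. This excludes any context defined by a mediator, a confounded covariate, or a treatment that depends on the past.

In this paper we prove completeness for context variables located anywhere in the graph. Call a variable \emph{saturated} if every one of its values is mentioned in some context. We require that any two saturated variables in the same district be joined by an unlabelled edge. Under this condition, three rules followed by a linear system identify every identifiable $p(Y(a)=y)$ (Theorem~\ref{thm:main}), and there is a corresponding result for conditional probabilities (Theorem~\ref{thm:cond}). When context variables have enough unmentioned values, the test reduces to finding, for each district, one world in which that district has no hedge (Theorem~\ref{thm:graph}). Theorem~\ref{thm:hard} shows that the condition cannot simply be removed. Throughout, contexts refer to observed variables and the observed distribution is positive.

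Our rules are versions, for individual values, of the operations of \citet{tian02}. The completeness proof uses the decomposition of \citet{hoeffding48}, a parameterization by connected sets in the manner of \citet{drton08}, and a perturbation argument adapted from \citet{evans18}. The new difficulty is that a factor may be identified at some of its arguments and not at others, and linear combinations of the identified entries might then reveal factors that the rules miss. The main step, Lemma~\ref{lem:key}, shows that this does not happen under our condition.

\section{Labelled Graphs, Stages And Context Specific SWIGs}

\subsection{Causal Models Associated With Labelled DAGs}

Let $\G$ be a directed acyclic graph (DAG) with hidden vertices $H$ and observed vertices $V=\{1,\dots,K\}$, numbered so that ancestors come first. Each $i\in V$ has a given finite state space $\X_i$ with at least two elements. Hidden state spaces are finite but unspecified. A \emph{world} is an element $x$ of $\X=\prod_i\X_i$.

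Join two observed vertices by a bidirected edge if some hidden vertex has a directed path to each of them on which only the last vertex is observed. These are the bidirected edges of the latent projection. The resulting connected components are the \emph{districts} of $\G$.

For $k\in V\cup H$, let $V_k(x,h)$ be the one-step-ahead counterfactual, that is, the value of $k$ when its parents are set according to $x$ and an assignment $h$ to $H$. The FFRCISTG model of \citet{robins86} requires these variables to be mutually independent for each fixed $(x,h)$. The independent errors model (NPSEM-IE) is the submodel in which the entire functions $V_k(\cdot,\cdot)$ are mutually independent. Other counterfactuals are defined by recursive substitution. In particular, $V_i(x)$ is the natural value of $i$ when the observed variables are set to $x$ and the hidden ones are left alone.

A \emph{context} for an edge $l\to k$ is an assignment of values to some observed parents of $k$ other than $l$. Each edge carries a list of contexts, its \emph{label}, and is \emph{unlabelled} if the list is empty. The edge is \emph{absent} in $x$ if $x$ agrees with one of its contexts.

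By a \emph{model} we mean an FFRCISTG distribution with two further properties. First, if $l\to k$ is absent in $x$, then $V_k(x,h)$ is unchanged when the value of $l$ is altered. Second, the observed distribution $p(V)$ is strictly positive. A quantity is \emph{identified} if it has the same value in any two models that have the same $p(V)$ and in which it is defined.\footnote{All the models we construct to prove non-identification have independent errors. Our theorems therefore hold for the NPSEM-IE as well.}

\subsection{Stages}

Labels force counterfactuals from different worlds to coincide. For $k\in V\cup H$, call two worlds \emph{$k$-equivalent} if they are linked by a chain of single coordinate changes, each of which alters either a non-parent of $k$ or the tail of a currently absent edge into $k$. An edge from a hidden vertex into $k$ is \emph{active} in $x$ if it is absent in no world $k$-equivalent to $x$. Then $V_k(x,h)$ depends on $x$ only through its $k$-equivalence class, and on $h$ only through the tails of the active edges into $k$.

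For $i\in V$, let $H_i(x)$ be the set of hidden vertices with a directed path of active edges to $i$. Write $x\sim_i x'$ if $x$ and $x'$ are $k$-equivalent for every $k\in\{i\}\cup H_i(x)$. This implies $H_i(x)=H_i(x')$, so $\sim_i$ is an equivalence relation. It also implies $V_i(x)=V_i(x')$.

Borrowing a term from event trees \citep{smith08}, we call the class $s=s_i(x)$ of $x$ a \emph{stage} of $i$. It depends only on $x_1,\dots,x_{i-1}$. Stages of different vertices are regarded as distinct. We write $R_s=V_i(x)$ and $H_s=H_i(x)$. Stages $s,t$ of different vertices are \emph{adjacent} if $H_s\cap H_t\ne\emptyset$, in which case their vertices lie in one district of $\G$.

Each world has its own mixed graph $\G_x$ on $V$. It contains $i\leftrightarrow j$ if $s_i(x)$ and $s_j(x)$ are adjacent. It contains $j\to i$ if $s_i(x)$ can be changed by altering $x_j$ alone. Splitting the vertices of $\G_x$ gives a context specific SWIG for the world $x$. If there are no labels, every $\G_x$ is the latent projection of $\G$.

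\begin{exa}
After the intermediate hidden variables are absorbed into $Y$, the example of \citet{srr20} has edges $A\to M\to Y$, $A\to Y$ and $M\gets U\to Y$, with $U$ hidden and $A$ binary. The edge $U\to M$ is absent when $A=1$, and $U\to Y$ is absent when $A=0$. The stages $M(0)$ and $Y(1,m)$ are adjacent, but they never occur in the same world. Hence no $\G_x$ has a bidirected edge.
\end{exa}

\subsection{Atoms And Their Factorization}

A \emph{block} is a set of stages of the form $\{s_i(x):i\in S\}$ with $S\subseteq V$. We say that $x$ \emph{realizes} the block. A block \emph{pins} $j$ if all worlds that realize it have the same $j$th coordinate. An \emph{atom} is a block together with a value for each of its stages, viewed as a set of equations:
\[
[S;x,v]=\{R_{s_i(x)}=v_i: i\in S\},\qquad [S;x]=[S;x,x].
\]
The same atom may arise from several worlds. Its \emph{components} are the sub-atoms on the connected components of its block under adjacency. We write $q(\alpha)$ for the probability that all the equations of $\alpha$ hold.

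\begin{prop}\label{prop:factor}
In every model, $q(\alpha)$ is the product of $q(\beta)$ over the components $\beta$ of $\alpha$.
\end{prop}

\begin{proof}
Let $x$ realize the block of $\alpha$. By recursive substitution and the FFRCISTG independences,
\[
p(V(x)=v,H(x)=h)=\prod_{i\in V}p(V_i(x,h)=v_i)\prod_{k\in H}p(V_k(x,h)=h_k).
\]
This is a factorization according to the DAG of edges active in $x$. In that DAG, different components of $\alpha$ have disjoint sets of ancestors. They are therefore mutually independent.
\end{proof}

We regard the indicator $\chi_\alpha$ of an atom as a function on the set of all value assignments to the stages. Let $\F$ be the linear span of these indicators. For any $Y,A\subseteq V$, possibly intersecting, recursive substitution gives
\begin{equation}\label{eq:target}
\ind\{Y(a)=y\}=\sum_{v\in\X:\ v_Y=y}\chi_{[V;\,(a,v_{V\setminus A}),\,v]}\ \in\ \F .
\end{equation}

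\section{A Calculus Of Atoms And Identification}

The \emph{derivable} atoms are those generated by the following rules.
\begin{description}
\item[1 (consistency):] $[V;x]$ is derivable for every world $x$.
\item[2 (factorization):] Any union of components of a derivable atom is derivable.
\item[3 (summation):] If $s$ is a stage of $j$ not in $\alpha$, and $\alpha\cup\{R_s=u\}$ is derivable for every $u\in\X_j$, then $\alpha$ is derivable.
\end{description}
The premises of Rule 3 may have been derived in different worlds. Since Rules 2 and 3 only delete equations, every derivable atom has the form $[S;x]$.

\begin{prop}\label{prop:sound}
If $\alpha$ is derivable, then $q(\alpha)$ is identified by a rational function of $p(V)$.
\end{prop}

\begin{proof}
Let $\alpha_{\le i}$ be the part of $\alpha$ on the vertices $1,\dots,i$. We show by induction on the derivation that every $q(\alpha_{\le i})$ is such a function. For Rule 1, consistency gives $q([V;x]_{\le i})=p(x_1,\dots,x_i)$. If $\beta$ is obtained from $\alpha$ by Rule 2, Proposition~\ref{prop:factor} gives the telescoping product
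\[
q(\beta_{\le i})=\prod_{j\le i,\ j\text{ a vertex of }\beta}\frac{q(\alpha_{\le j})}{q(\alpha_{\le j-1})}.
\]
The denominators are positive because $q([S;x])\ge p(x)>0$. For Rule 3, if $i\ge j$ we sum the probabilities of the truncated premises over $u$. If $i<j$, then $\alpha_{\le i}$ is itself a truncated premise.
\end{proof}

A value $*\in\X_j$ is \emph{spare} if no context assigns it to $j$. Thus $j$ is saturated exactly when it has no spare value. Given a spare value $*$ and any $c\in\X_j$, the \emph{substitution} $\sigma$ changes the $j$th coordinate of a world to $c$ if it equals $*$, and otherwise leaves the world alone.

\begin{prop}\label{prop:sub}
The formula $\sigma s_i(x)=s_i(\sigma x)$ defines a map on stages that preserves non-adjacency. Let $\sigma$ act on an atom by mapping its stages and replacing a value $*$ at $j$ by $c$.
\begin{itemize}
\item[(a)] If $\alpha$ is derivable, so is $\sigma\alpha$.
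\item[(b)] If a block does not pin $j$, then $\sigma$ fixes each of its stages. Hence in a derivable atom on this block, a spare value at $j$ may be replaced by any value without losing derivability.
\end{itemize}
\end{prop}

In words, spare values are the hardest case: whatever can be derived at a spare value can be derived at the others.

\begin{proof}
An edge absent in $x$ is absent in $\sigma x$, since no context mentions $*$. Therefore $\sigma$ preserves $k$-equivalence, and an edge active in $\sigma x$ is active in $x$. It follows that $H_i(\sigma x)\subseteq H_i(x)$ and that $x\sim_i x'$ implies $\sigma x\sim_i\sigma x'$. This proves the first claim.

For (a) we use induction on the derivation. The map $\sigma$ sends applications of Rules 1 and 2 to applications of the same rules. The same is true of Rule 3 when the summed vertex is not $j$. Suppose the summed vertex is $j$. The premise with value $c$ has the form $[S;x]$ with $x_j=c$. Then $\sigma x=x$, so $\sigma\alpha=\alpha$.

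For (b), the block is realized by a world with $x_j\ne *$, and $\sigma$ fixes that world. The last statement then follows from (a).
\end{proof}

\section{Identification In Labelled Hidden Variable Causal Models}

\subsection{The Context Specific ID Algorithm}

We use the following condition on the labelled graph.

\medskip
\noindent{\bf Condition (S).} {\it Any two saturated variables in the same district of $\G$ are joined by an unlabelled directed edge.}
\medskip

\noindent It holds in each of the following cases:
\begin{itemize}
\item there are no labels, as in the theorem of \citet{srr20};
\item contexts involve only variables with no parents, as in \citet{mokhtarian22};
\item each district contains at most one context variable;
\item every variable has a spare value, as when binary variables switch edges off only at level $0$;
\item the context variables are successive treatments, each with an unlabelled edge to all later ones.
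\end{itemize}

Call an atom \emph{admissible} if all its components are derivable. This includes the empty atom. Let $\Ls\subseteq\F$ be the linear span of the indicators of admissible atoms. The algorithm lists the derivable atoms and then seeks constants $c_\alpha$ such that
\begin{equation}\label{eq:system}
\ind\{Y(a)=y\}=\sum_{\alpha\text{ admissible}}c_\alpha\chi_\alpha .
\end{equation}
If this linear system has no solution, the algorithm fails. Otherwise it returns
\begin{equation}\label{eq:formula}
p(Y(a)=y)=\sum_\alpha c_\alpha\prod_{\beta\text{ a component of }\alpha}q(\beta),
\end{equation}
with each $q(\beta)$ computed as in Proposition~\ref{prop:sound}.

\begin{thm}\label{thm:main}
Assume Condition (S), and let $Y,A\subseteq V$ be arbitrary, possibly intersecting. Then $p(Y(a)=y)$ is identified if and only if (\ref{eq:system}) has a solution, in which case it is given by (\ref{eq:formula}). The algorithm runs in time polynomial in $|\X|$ and the size of the labelled graph.
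\end{thm}

All four theorems of this section are proved in the Appendix. Negative coefficients, which do not occur in the ID algorithm, are useful here even when $Y\cap A=\emptyset$.

\begin{exa}\label{exa:subtract}
Let $W\to X\to A\to Y$ be binary, with one hidden parent for the pair $\{X,Y\}$ and another for $\{A,Y\}$. The hidden edge into $X$ is absent when $W=0$, and the hidden edge into $A$ is absent when $X=0$. By Rule 2, $\{Y(a)=y\}$ is derivable in a world with $(W,X)=(0,0)$. Likewise $\{X(1)=0,Y(a)=y\}$ is derivable in a world with $(W,X)=(1,0)$. Subtraction gives
\begin{align*}
p(X(1)=1,Y(a)=y)={}&p(y\mid W=0,X=0,a)\\
&-p(X=0\mid W=1)\,p(y\mid W=1,X=0,a).
\end{align*}
\end{exa}

\subsection{Identification Of Conditional Counterfactual Distributions}

A conditional probability can be identified when its numerator and denominator are not. The next result shows that the same calculus still supplies the answer.

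\begin{thm}\label{thm:cond}
Assume Condition (S). Let $Y,Z\subseteq V$ be disjoint, and let $A\subseteq V$ be arbitrary. Then $p(Y(a)=y\mid Z(a)=z)$ is identified if and only if there are $f_0,g_0\in\Ls$ such that, in every model with $p(Z(a)=z)>0$,
\[
E[g_0]\ne0\qquad\text{and}\qquad p(Y(a)=y\mid Z(a)=z)=E[f_0]/E[g_0].
\]
This can be decided in time polynomial in $|\X|$ and the size of the labelled graph.
\end{thm}

\subsection{A Graphical Criterion}

Let $D$ be a bidirected connected set in $\G_x$. A \emph{hedge for $D$ in $x$} is a set $F\supsetneq D$, bidirected connected in $\G_x$, such that every $j\in F\setminus D$ whose value $x_j$ is spare has a child in $F$ in $\G_x$. Without labels this is the obstruction of \citet{shpitser06}. With labels, a vertex held at a value that is mentioned in a context needs no child, because summing over that vertex would leave the context.

\begin{prop}\label{prop:hedge}
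Suppose every observed variable that has a parent in $\G$ has a spare value. A connected atom $\alpha$ on the vertex set $D$ is derivable if and only if there is a world $x$ such that $\alpha=[D;x]$ and $D$ has no hedge in $x$.
\end{prop}

\begin{proof}
Suppose $x$ is such a world. Starting from $U=V$, we shrink $U$ while keeping $[U;x]$ derivable. By Rule 2, replace $U$ by its bidirected component containing $D$. If $U\ne D$, then since $U$ is not a hedge, some $j\in U\setminus D$ has $x_j$ spare and no child in $U$. Altering $x_j$ changes no stage of $[U;x]$, so this block does not pin $j$. Proposition~\ref{prop:sub}(b) and Rule 3 allow us to remove $j$. Repeating these steps, we reach $D$.

For the converse, we claim that every derivable atom equals $[S;x]$ for a world $x$ in which $S$ can be reached from $V$ by two kinds of step. The first keeps a union of bidirected components of the current set. The second deletes a vertex that has a spare value and no child in the current set.

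Only Rule 3 needs an argument. If the summed vertex $j$ has no parents, its stage is isolated and its removal is a step of the first kind. Otherwise, apply the inductive hypothesis to a premise that gives $j$ a spare value, obtaining a world $x$. The other premises show that their common block does not pin $j$. By Proposition~\ref{prop:sub}(b), altering $x_j$ changes none of its stages. So deleting $j$ is a step of the second kind, which proves the claim.

A hedge for $D$ would survive every step on the way from $V$ to $D$. Hence there is none.
\end{proof}

Now suppose that every observed variable that has a parent in $\G$ has \emph{two} spare values. This is automatic for a variable that occurs in no context. Let $Q$ consist of the variables outside $Y\cup A$ with fewer than two spare values; these have no parents. Put $M=V\setminus(Y\cup A\cup Q)$, and fix a spare value $*_j$ for each $j\in M$.

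For $z\in\X_Q$, let $x^z$ be the world equal to $a$ on $A$, to $y$ on $Y\setminus A$, to $z$ on $Q$, and to $*$ on $M$. Let $Y^*_z$ be the smallest set that contains $Y$ and contains every $j\in M$ with a child in the set in $\G_{x^z}$. Define
\[
\gamma_z=[\,Y^*_z;\ x^z,\ (y,*)\,].
\]
For an assignment $w$ to $Y^*_z\setminus Y$, let $\sigma_w$ be the composition of the substitutions $*_j\mapsto w_j$.

\begin{thm}\label{thm:graph}
Suppose every observed variable that has a parent in $\G$ has two spare values, and every variable in $Y\cap A$ has at least three values. Then $p(Y(a)=y)$ is identified if and only if, for every $z$, each component of $\gamma_z$ equals $[D;x]$ for some world $x$ in which $D$ has no hedge. In that case
\begin{equation}\label{eq:graphformula}
p(Y(a)=y)=\sum_z p(z)\sum_w\ \prod_{\beta\text{ a component of }\gamma_z}q(\sigma_w\beta).
\end{equation}
\end{thm}

In words, the target factorizes over districts as in the extended ID algorithm, and each district may then be identified in a world of its own choosing.

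\begin{exa}
Let $L\to W\to X\to A\to Y$, with a hidden parent for each of the pairs $\{L,X\}$, $\{L,Y\}$ and $\{A,Y\}$. Let $X$ have three values, and let the hidden edge into $A$ be absent when $X=0$. The context variable $X$ has a parent and lies in the district of the outcome. The only component to check is $\{Y(a)=y\}$. In worlds with $X\ne0$, the set $\{A,Y\}$ is a hedge. In worlds with $X=0$ there is no hedge, and for any $w$ the rules give
\[
p(Y(a)=y)=\frac{\sum_l p(l)\,p(X=0\mid l,w)\,p(y\mid l,w,X=0,a)}{\sum_l p(l)\,p(X=0\mid l,w)} .
\]
If the edge $L\to X$ is added, then $\{L,X,Y\}$ is a hedge in every world with $X=0$. Theorem~\ref{thm:graph} then shows that the effect is not identified.
\end{exa}

\begin{rmk}
Without labels, Theorem~\ref{thm:graph} reduces to the criterion of \citet{srr20}: no district of $Y^*$ has a hedge, and no treatment $j\in Y$ with $y_j\ne a_j$ has a child in its own district. Three values are needed already in that case, because for a single binary treatment $p(Y(a)=y,A\ne a)=p(Y(a)=y)-p(y,a)$; see \citet[Section~4 and Figure~3]{shpitser09}. Example~\ref{exa:subtract} shows that one spare value is not enough either, since $\{X,A,Y\}$ is a hedge for its target. Theorem~\ref{thm:main} covers both situations.
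\end{rmk}

\begin{rmk}
Running time polynomial in the number of variables is impossible unless $\mathrm P=\mathrm{NP}$; compare \citet{tikka19}. Given a 3-CNF formula, make its variables parentless vertices. For each clause $k$, let $A_k$ be a child of the variables in the clause, and add $A_k\to Y_k$ and $A_k\gets U_k\to Y_k$ with $U_k$ hidden. Let $U_k\to A_k$ be absent when the clause is satisfied, and give all the $Y_k$ one further common hidden parent. The set of all $Y_k$ has no hedge in $x$ exactly when $x$ satisfies every clause. So $p(Y(a)=y)$ is identified exactly when the formula is satisfiable.
\end{rmk}

\subsection{Models That Violate The Condition}

Recall that $\exists\R$ is the class of problems reducible in polynomial time to the real solvability of a system of polynomial equations with integer coefficients \citep{schaefer17}. It contains NP, and $\forall\R$ is the class of complements of its members.

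\begin{thm}\label{thm:hard}
\begin{itemize}
\item[]
\item[(a)] There is a labelled graph on five binary observed variables, in which only one pair violates Condition (S), such that $p(Y(a)=y)$ is identified but (\ref{eq:system}) has no solution.
\item[(b)] There is a fixed DAG with six observed variables and one labelled edge for which deciding identification of $p(Y(a)=y)$ is $\forall\R$-hard. The input is an explicit list of the states and contexts.
\end{itemize}
\end{thm}

In (b), $|\X|$ is polynomial in the length of the input. Thus, unless $\mathrm P=\exists\R$, no algorithm with the running time of Theorem~\ref{thm:main} is complete for all labelled graphs.

\section{Conclusion}

The completeness theorem for SWIGs extends to context specific graphs under Condition (S). The usual operations suffice, provided that they are applied one value at a time, across worlds, and combined linearly at the end. For unrestricted labels, identification is at least as hard as real algebraic feasibility. Contexts that mention hidden variables, and observed distributions with zeros, are not covered by our results.

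\section{Appendix}

\subsection{Models Near A Product Distribution}

Fix a strictly positive distribution $\mu$ under which all the $R_s$ are independent. For a block $B$, let $\F_B$ be the space of functions of $(R_s)_{s\in B}$. Let $\F^0_B$ be the span of the products $\prod_{s\in B}\phi_s(R_s)$ in which every factor has $\mu$-mean zero. Subsets of blocks are blocks, so there are orthogonal decompositions
\[
\F_B=\bigoplus_{B'\subseteq B}\F^0_{B'},\qquad \F=\bigoplus_B\F^0_B .
\]
Let $\pi_B$ be the projection onto $\F^0_B$. On $\F_B$ it acts by centering in each coordinate. This has three consequences.
\begin{itemize}
\item If $\alpha$ is an atom on $B$, then $\pi_B\chi_\alpha\neq0$.
\item If $B$ has components $C$ and $g_C\in\F_C$, then $\pi_B\prod_Cg_C=\prod_C\pi_Cg_C$.
\item If $g\in\F_B$ and $\pi_Bg=0$, then $g$ is a sum of functions that each omit a stage. Hence
\begin{equation}\label{eq:box}
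\text{the alternating sum of $g$ over the corners of any box $\textstyle\prod_{s\in B}\{u_s,u'_s\}$ is zero.}
\end{equation}
\end{itemize}

Call a linear functional $\ell$ on $\F$ \emph{multiplicative} if $\ell(1)=1$ and $\ell(\chi_\alpha)=\prod_\beta\ell(\chi_\beta)$ for every atom $\alpha$ with components $\beta$. By linearity, the same factorization then holds for any product of functions on the components of a block. By Proposition~\ref{prop:factor}, expectation in any model is multiplicative. The following local converse does not use Condition (S).

\begin{lem}\label{lem:rich}
Every multiplicative functional sufficiently close to $E_\mu$ is the expectation in some model with independent errors.
\end{lem}

\begin{proof}
For each nonempty connected block $C$, choose an orthonormal basis of $\F^0_C$ consisting of products $b=\prod_{s\in C}\phi_{b,s}$. For each such $b$, take a small real number $\tau_b$ and write $\tau_b=\prod_{s\in C}t_{b,s}$ with $|t_{b,s}|=|\tau_b|^{1/|C|}$. Also take a spanning tree of $C$, and place a fair random sign on each of its edges. All signs, over all $b$, are independent.

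Let $\xi_{b,s}$ be the product of the signs of $b$ on the tree edges at $s$. For $J\subseteq C$, the mean of $\prod_{s\in J}\xi_{b,s}$ is $1$ if $J$ is $\emptyset$ or $C$. Otherwise it is $0$, since some tree edge has exactly one end in $J$.

Given the signs, draw the $R_s$ independently with densities
\begin{equation}\label{eq:density}
1+\sum_{b\text{ whose block contains }s}t_{b,s}\,\xi_{b,s}\,\phi_{b,s}
\end{equation}
relative to their distributions under $\mu$. For small $\tau$ these densities are strictly positive.

This distribution comes from a model, as follows. The sign on a tree edge $\{s,t\}$ is made part of the error term of a vertex in $H_s\cap H_t$. Each hidden vertex $k$ reports its own signs, the $k$-equivalence class determined by its observed parents, and the values of the tails of its active incoming edges. Under an intervention $x$, an observed vertex $i$ learns $s=s_i(x)$ and all the $\xi_{b,s}$ from its own equivalence class and its active hidden parents. Its error term holds an independent draw from (\ref{eq:density}) for each stage and each configuration of signs, and it outputs the appropriate draw. On inputs that describe no stage it outputs a constant. Every mechanism depends only on the equivalence class, the active hidden parents and the error term, so the labels are respected.

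Averaging over the signs, the joint density of the $R_s$ relative to $\mu$ is
\[
\sum_{\mathcal A}\ \prod_{b\in\mathcal A}\tau_b\,b ,
\]
where $\mathcal A$ ranges over families of basis elements with pairwise disjoint blocks. So $E[b]$ equals $\tau_b$ plus terms of degree at least two in $\tau$. By the inverse function theorem, the vector $(E[b])_b$ covers a neighbourhood of $0$, which is its value under $\mu$. A multiplicative functional is determined by this vector, since each $\F^0_B$ is spanned by products of such elements over the components of $B$.
\end{proof}

\subsection{Completeness Proofs}

We assume Condition (S) throughout this subsection. For a nonempty connected block $C$, let $\Omega_C$ be the set of value vectors $u$ for which the atom $(C,u)$ is derivable. Let $\Os_C\subseteq\F_C$ be the space of functions supported on $\Omega_C$. We index the coordinates of $u$ by the vertices of $C$. Since derivable atoms have the form $[S;x]$, if $C$ pins one of its vertices $j$, then every $u\in\Omega_C$ has the pinned value at $j$.

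\begin{lem}\label{lem:key}
If $g\in\Os_C$ and $\pi_Cg=0$, then $g$ is a linear combination of indicators of derivable atoms on proper subsets of $C$.
\end{lem}

\begin{proof}
The vertices of $C$ lie in one district of $\G$. If $j<k$ are two saturated vertices of $C$, there is an unlabelled edge $j\to k$. Then $k$-equivalent worlds agree at $j$, so $C$ pins $j$. Therefore at most one vertex of $C$ is both saturated and unpinned. Denote it by $o$ if it exists.

Call the other unpinned vertices of $C$ \emph{open}, and choose a spare value $*_j$ for each. By Proposition~\ref{prop:sub}(b), the set $\Omega_C$ is closed under replacing $*_j$ by any other value at an open vertex $j$.

For $u\in\Omega_C$, let $\beta_u$ be the atom obtained from $(C,u)$ by deleting the open vertices with $u_j=*_j$. Every extension of $\beta_u$ to $C$ lies in $\Omega_C$. Hence $\chi_{\beta_u}\in\Os_C$, and $\beta_u$ is derivable by repeated use of Rule 3. Moreover, $\chi_{\beta_u}$ is the indicator of $u$ plus indicators of vectors with fewer starred open coordinates. By triangularity, the $\chi_{\beta_u}$ form a basis of $\Os_C$.

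Expand $g$ in this basis. The terms with at least one deletion already have the required form. Let $g'$ be the sum of the remaining terms. Then $g'\in\Os_C$ and $\pi_Cg'=0$. Every vertex $j\ne o$ of $C$ has a value $d_j$ such that $g'$ vanishes whenever its $j$th argument is $d_j$. Indeed, we may take $d_j=*_j$ if $j$ is open, and any value other than the pinned one if $j$ is pinned.

Suppose $g'(u)\ne0$, and apply (\ref{eq:box}) to a box with sides $\{u_j,d_j\}$ for $j\ne o$. If $o$ does not exist, only the corner $u$ contributes. This is a contradiction, so $g'=0$. If $o$ exists, let the remaining side be $\{u_o,c\}$ for any $c\ne u_o$. Only two corners can contribute, so $g'$ keeps its value when $u_o$ is changed to $c$.

Thus $g'$ is constant along every line in direction $o$, and the lines on which it is nonzero lie inside $\Omega_C$. By Rule 3, the indicator of each such line is the indicator of a derivable atom that omits $o$.
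\end{proof}

We now choose coordinates that separate what is observed from what is not. For each nonempty connected block $C$, select a set $\Theta_C$ of indicators of derivable atoms on $C$ whose projections form a basis of $\pi_C\Os_C$. Select a set $N_C$ of further atom indicators on $C$ whose projections complete this to a basis of $\F^0_C$.

A \emph{basic product on $B$} is a product $\prod_Cg_C$ over the components $C$ of the block $B$, with $g_C\in\Theta_C\cup N_C$. It is a \emph{$\Theta$-product} if every $g_C\in\Theta_C$. The projections under $\pi_B$ of the basic products on $B$ form a basis of $\F^0_B$. By induction on $|B|$, the basic products on subsets of $B$ form a basis of $\F_B$. Likewise, all the basic products together form a basis of $\F$.

\begin{lem}\label{lem:basis}
\begin{itemize}
\item[]
\item[(a)] The $\Theta$-products form a basis of $\Ls$.
\item[(b)] If $f\in\Ls$ and $B$ is a maximal block with $\pi_Bf\ne0$, then $\pi_Bf\in\bigotimes_C\pi_C\Os_C$, where $C$ ranges over the components of $B$.
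\end{itemize}
\end{lem}

\begin{proof}
(a) Each $\Theta$-product is the indicator of an admissible atom. Conversely, we show by induction on $|B|$ that the indicator of an admissible atom on $B$ is a combination of $\Theta$-products on subsets of $B$. This is clear for the empty block. If $B$ has several components, multiply their expansions. If $B$ is connected, subtract the combination of members of $\Theta_B$ that has the same projection. By Lemma~\ref{lem:key}, the remainder is a combination of derivable atoms on smaller blocks. These are admissible by Rule 2, so the inductive hypothesis applies.

(b) Write $f=\sum_{B'}f^{B'}$, where $f^{B'}$ is a combination of $\Theta$-products on $B'$. Since $\pi_Bf\neq0$, some $B'\supseteq B$ has $f^{B'}\ne0$. For a maximal such $B'$ we have $\pi_{B'}f=\pi_{B'}f^{B'}\ne0$. So $B'=B$, and $\pi_Bf=\pi_Bf^B$ has the stated form.
\end{proof}

Introduce one indeterminate for each member of each $\Theta_C$, and collect these in a vector $\theta$. Similarly, let $\eta$ have one entry for each member of each $N_C$. Given $f\in\F$, expand it in basic products and replace every factor by its indeterminate. This gives a polynomial $P_f(\theta,\eta)$. Distinct basic products give distinct monomials, so by Lemma~\ref{lem:basis}(a),
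\begin{equation}\label{eq:poly}
f\in\Ls\quad\Longleftrightarrow\quad P_f\text{ does not involve }\eta .
\end{equation}

In any model, $E[f]=P_f(\theta,\eta)$ when each indeterminate is set to the mean of its indicator. Conversely, $f\mapsto P_f(\theta,\eta)$ is multiplicative for every real $(\theta,\eta)$. This is because basic products on subsets of different components of a block multiply to a basic product. By Lemma~\ref{lem:rich}, therefore, the vectors $(\theta,\eta)$ attained by models with independent errors contain an open box $\mathcal U$ around the vector of $\mu$.

Finally, $\chi_{[V;x]}\in\Ls$ by Rules 1 and 2. By (\ref{eq:poly}), the observed distribution is a function of $\theta$ alone.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f=\ind\{Y(a)=y\}$. If (\ref{eq:system}) holds, take expectations and apply Propositions~\ref{prop:factor} and~\ref{prop:sound}. If it has no solution, then $P_f$ involves $\eta$ by (\ref{eq:poly}). Some derivative $\partial P_f/\partial\eta_k$ is then a nonzero polynomial, and it cannot vanish throughout $\mathcal U$. So two points of $\mathcal U$ have the same $\theta$ and different values of $P_f$. The corresponding models have the same $p(V)$ and different values of $p(Y(a)=y)$.

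For the running time, stages and adjacencies are found by graph search on the set of worlds and on $\G$. There are at most $2^K|\X|^2\le|\X|^3$ atoms, so the closure under the rules takes polynomial time. Fix a reference value for each variable. The atoms that avoid all reference values form a basis of $\F$, and every atom expands in this basis with coefficients $0$ and $\pm1$. Together with (\ref{eq:target}), this makes (\ref{eq:system}) an integer linear system of polynomial size, to be solved over the rationals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Sufficiency holds because means of members of $\Ls$ are identified. For necessity, let $f=\ind\{Y(a)=y,Z(a)=z\}$ and $g=\ind\{Z(a)=z\}$. Both have positive mean under $\mu$, so we may shrink $\mathcal U$ until $P_g>0$ on it. If the conditional probability is identified, then $P_f/P_g$ does not vary with $\eta$ on $\mathcal U$. This gives the polynomial identities
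\begin{equation}\label{eq:test}
P_g\,\frac{\partial P_f}{\partial\eta_k}=P_f\,\frac{\partial P_g}{\partial\eta_k}\qquad\text{for all }k.
\end{equation}

Assume (\ref{eq:test}). Write $P_f=\Delta P_1$ and $P_g=\Delta P_2$ with $P_1,P_2$ coprime. Then (\ref{eq:test}) also holds for the pair $P_1,P_2$. By coprimality, each of them divides its own derivative in $\eta_k$, so these derivatives are zero. Hence $P_1$ and $P_2$ do not involve $\eta$.

The polynomial $P_f$ has degree at most one in each indeterminate, so $\Delta$ and $P_1$ share no indeterminate. Every monomial of $P_1$ therefore divides a monomial of $P_f$. Omitting factors from a basic product leaves a basic product, so $P_1=P_{f_0}$ for some $f_0\in\F$. By (\ref{eq:poly}), $f_0\in\Ls$. In the same way $P_2=P_{g_0}$ with $g_0\in\Ls$. Wherever $P_g\ne0$, we have $P_2\ne0$ and $P_f/P_g=P_1/P_2$. This is the required representation.

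We have also shown that identification is equivalent to (\ref{eq:test}). With $\mu$ uniform, the sets $\Theta_C$, $N_C$ and the polynomials $P_f$, $P_g$ are found by rational linear algebra of polynomial size. Each polynomial has at most $|\X|^3$ monomials, so (\ref{eq:test}) can be checked by expanding both sides.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Saturated variables have no parents and so form singleton districts. Thus Condition (S) holds.

Fix $z$ and $i\in Y^*_z$. A vertex $j\in M\setminus Y^*_z$ is not a parent of $i$ in $\G_{x^z}$, so every substitution for $*_j$ fixes $s_i(x^z)$. Substitutions at different vertices commute. Hence $s_i(\sigma_wx^z)$ is unaffected by any change in the coordinates $M\setminus Y^*_z$. Recursive substitution along $Y^*_z$ now gives
\begin{equation}\label{eq:expand}
\ind\{Y(a)=y\}=\sum_z\ind\{Q=z\}\,f_z,\qquad f_z=\sum_w\chi_{\sigma_w\gamma_z}.
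\end{equation}

By Proposition~\ref{prop:hedge}, the criterion says that every component $\beta$ of every $\gamma_z$ is derivable. If so, every $\sigma_w\beta$ is derivable by Proposition~\ref{prop:sub}(a), and images of different components remain non-adjacent. The stages of $Q$ are isolated. Taking expectations in (\ref{eq:expand}) gives (\ref{eq:graphformula}), and the target is identified.

Conversely, suppose the target is identified. By Theorem~\ref{thm:main}, the function (\ref{eq:expand}) lies in $\Ls$. Evaluating the isolated stages of $Q$ at $z$ turns the indicator of an admissible atom into zero or into another such indicator. Hence $f_z\in\Ls$.

Let $B$ be the block of $\gamma_z$. Each $j\in Y^*_z\setminus Y$ has a spare value in $x^z$ and a child in $Y^*_z$. By Proposition~\ref{prop:sub}(b), $B$ pins $j$, necessarily to $*_j$. The terms of $f_z$ with $w\ne *$ therefore have blocks that differ from $B$ and have the same size. So $B$ is maximal with $\pi_Bf_z\neq0$, and $\pi_Bf_z=\pi_B\chi_{\gamma_z}$.

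This projection is a nonzero product over the components $(C,u)$ of $\gamma_z$. By Lemma~\ref{lem:basis}(b), each factor satisfies
\begin{equation}\label{eq:top}
\pi_C\chi_{(C,u)}=\pi_Cg\qquad\text{for some }g\in\Os_C .
\end{equation}

It remains to deduce $u\in\Omega_C$. This is immediate if $C$ is the stage of a parentless vertex. Otherwise every vertex of $C$ has two spare values, and we choose $u'_j\ne u_j$ for each of them as follows. If $C$ does not pin $j$, take $u'_j$ spare. If $C$ pins $j$, the pinned value is $x^z_j$, and we take $u'_j\notin\{u_j,x^z_j\}$. This is possible because $u_j=x^z_j$ unless $j\in Y\cap A$, in which case $j$ has at least three values.

By (\ref{eq:box}) and (\ref{eq:top}), the alternating sum of $g$ over $\prod_j\{u_j,u'_j\}$ is $\pm1$. So some corner lies in $\Omega_C$. At a pinned vertex this corner has the value $x^z_j\ne u'_j$, so its value is $u_j$. At an unpinned vertex, Proposition~\ref{prop:sub}(b) lets us replace $u'_j$ by $u_j$ without leaving $\Omega_C$. Hence $u\in\Omega_C$.
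\end{proof}

\subsection{Incompleteness And Hardness Without The Condition}

In both constructions the target is $p(Y(1)=1)$, and the only labelled edge is the hidden edge into $A$. Call a stage of $A$ \emph{confounded} if it is adjacent to $Y(1)$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
Take binary $W,Z,X,A,Y$, with $W\to X$, $A\to Y$, and an edge from each of $W,Z,X$ to $A$. Add a hidden parent for each of the pairs $\{X,Z\}$, $\{Z,Y\}$ and $\{A,Y\}$. The hidden edge into $A$ is absent in the contexts
\[
(W,Z,X)=(0,0,1),\qquad (W,Z,X)=(0,1,0),\qquad (W,Z)=(1,1).
\]
Only the pair $\{X,Z\}$ violates Condition (S). Since $X(0)$ and $Y(1)$ are not adjacent,
\begin{align*}
p(X=1\mid W=0)\,p(Y(1)=1)={}&q(Z=0,X(0)=1,Y(1)=1)\\
&-q(Z=1,X(0)=0,Y(1)=1)+q(Z=1,Y(1)=1).
\end{align*}
The first two atoms on the right are derivable by Rule 2 in the first two contexts. The third is derivable in the last context, by Rule 2 and a sum over $X(1)$. So the target is identified.

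We claim that every derivable atom containing the stage $Y(1)$ has one of two properties:
\begin{itemize}
\item[(i)] it gives the value $1$ to a confounded stage of $A$;
\item[(ii)] it contains the stage $Z$ and exactly one of the equations $Z=1$ and $X(0)=1$.
\end{itemize}
This holds for Rule 1 by inspection of the contexts. Rule 2 preserves it, since the stages concerned lie in the component of $Y(1)$. In Rule 3, if the summed stage is $X(0)$ or a stage of $A$, use the premise with value $0$. If it is $Z$, then (ii) cannot hold for both premises, so (i) holds. Other stages play no part in either property.

All such atoms have indicator zero when $Z$, $X(0)$ and every stage of $A$ equal $0$. On that set, no member of $\Ls$ depends on $Y(1)$. Hence $\ind\{Y(1)=1\}\notin\Ls$.
\end{proof}

For part (b) we encode arithmetic by the independence of events, an idea that also appears in \citet{ibeling24}. The version we need is the following.

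\begin{lem}\label{lem:etr}
Given a finite set $T$ and maps $\psi_w:T\to\{0,1\}^2$, it is $\exists\R$-hard to decide whether there is a signed measure $\lambda$ on $T$ whose image under every $\psi_w$ is a strictly positive product probability distribution.
\end{lem}

\begin{proof}
Start with a system of polynomial equations. Write each unknown as a difference of two positive unknowns, name all subexpressions in the same way, move negative terms across, and homogenize with an unknown $t_0$ that stands for $1$. This gives an equivalent system in positive unknowns $t_0,\dots,t_n$, with equations of the forms
\[
t_i=t_j,\qquad t_i+t_j=t_k\ \ (i\ne j),\qquad t_it_j=t_kt_0 .
\]
We include $t_i=t_i$ for every $i$. Let $T$ consist of the points $0,\dots,n$, the new points introduced below, and one remainder point. We specify each $\psi_w$ by the pair of subsets of $T$ whose indicators are its coordinates.

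To impose $\lambda(I)=\lambda(I')>0$ for nonempty sets $I,I'$, take new points $b,c$ and use the pairs $(I\cup\{c\},\{b,c\})$ and $(I'\cup\{c\},\{b,c\})$. Independence forces both $\lambda(I)$ and $\lambda(I')$ to equal $\lambda(c)/\lambda\{b,c\}-\lambda(c)$. They are positive because each is the mass of a cell. This encodes the linear equations.

To form a product, take new points $b,b',c$ and use the pair $(\{b,c\},\{b',c\})$. Impose $\lambda\{b,c\}=\lambda(i)$ and $\lambda\{b',c\}=\lambda(j)$. Then $\lambda(c)=\lambda(i)\lambda(j)$. Equating two such products encodes $t_it_j=t_kt_0$. So any feasible $\lambda$ gives a positive solution $t_i=\lambda(i)$.

Conversely, scale a positive solution so that all $t_i$ are small. In a product construction, give $b,b',c$ the masses $t_i(1-t_j)$, $t_j(1-t_i)$ and $t_it_j$. In an equality construction, take $\lambda\{b,c\}=\epsilon$ small and $\lambda(c)=\epsilon\lambda(I)/(1-\epsilon)$. These masses are positive and total less than one. Giving the rest to the remainder point yields a feasible $\lambda$.
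\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
Given an instance of Lemma~\ref{lem:etr}, let $Z$ take values in $T$, let $W$ index the maps, and let $X_1,X_2,A,Y$ be binary. Write $X=(X_1,X_2)$. The directed edges are $W\to X_1$, $W\to X_2$, $A\to Y$, and an edge from each of $W,Z,X_1,X_2$ to $A$. There is a hidden parent for each of the pairs $\{X_1,Z\}$, $\{X_2,Z\}$, $\{Z,Y\}$ and $\{A,Y\}$. The hidden edge into $A$ is absent in the contexts $(W,Z,X)=(w,z,u)$ with $u\ne\psi_w(z)$. We show that the target is not identified exactly when the instance is feasible.

Suppose two models have the same $p(V)$ and their targets differ by $\delta\ne0$. Let $\lambda_w(z,u)$ be $1/\delta$ times the corresponding difference in
\[
q(Z=z,\ X(w)=u,\ Y(1)=1).
\]
If $u\ne\psi_w(z)$, this atom is derivable by Rule 2, so $\lambda_w(z,u)=0$. The margin $\lambda(z)=\sum_u\lambda_w(z,u)$ does not depend on $w$. The stages $X_1(w)$, $X_2(w)$ and $Y(1)$ are pairwise non-adjacent, and $W$ is isolated. Proposition~\ref{prop:factor} therefore gives
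\[
\sum_z\lambda_w(z,u)=p(X_1=u_1\mid w)\,p(X_2=u_2\mid w).
\]
The left side is the image of $\lambda$ under $\psi_w$. So $\lambda$ is feasible.

Conversely, let $\lambda$ be feasible. Let $\mu$ be the product distribution under which $X(w)$ is distributed as the image of $\lambda$ under $\psi_w$, and all other stages are uniform. Define a signed measure $\nu$ of total mass one on the stages other than $Y(1)$ as follows. The stage $Z$ has measure $\lambda$, and $X(w)=\psi_w(Z)$ for every $w$. The confounded stages of $A$ equal $0$. All remaining stages are independent of these and of each other, with their distributions under $\mu$. Let $\rho$ give mass $1$ to $Y(1)=1$ and mass $-1$ to $Y(1)=0$. Let $\ell_t$ be integration against $\mu+t\,\nu\otimes\rho$.

We check that $\ell_t$ is multiplicative. It agrees with $E_\mu$ on atoms that omit $Y(1)$. In any other atom, let $\beta$ be the component of $Y(1)$ and let $\beta'$ be the rest. The stages of $\beta'$ are among $W$, an unconfounded stage of $A$, and $X_1(w),X_2(w)$ for a single $w$. The last two can occur in $\beta'$ only if the atom omits $Z$, and then $\beta$ contains no stage of $X_1$ or $X_2$. In every case $\ell_t(\chi_\beta\chi_{\beta'})=\ell_t(\chi_\beta)E_\mu[\chi_{\beta'}]$, as required.

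By Lemma~\ref{lem:rich}, $\ell_t$ comes from a model for all small $t$. An observed atom $[V;x]$ contains $Y(1)$ only if it gives $A$ the value $1$. Its part outside $Y(1)$ then has $\nu$-measure zero: either the stage of $A$ is confounded, or the value of $X$ differs from $\psi_w(z)$. Thus $p(V)$ does not depend on $t$, while $p(Y(1)=1)=\tfrac12+t$. The target is not identified.
\end{proof}

\end{document}
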